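\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Db}{\delta_b}
\newcommand{\wmin}{w_{\min}}
\newcommand{\DTV}{D_{\mathrm{TV}}}
\newcommand{\KC}{K_{\mathrm{CPPO}}}
\newcommand{\Err}{\mathcal{E}}

\title{The Exact Policy-Improvement Penalty of Prefix Trust Regions\\
in LLM Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement learning for language models optimizes a token-level surrogate
and relies on a trust region to control its error. CPPO (Mao et al., 2026)
caps the total variation at each token by $\bar\ell$ and its weighted prefix
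averages by $\Db$. For horizon $T$ and rewards bounded by $\xi$, it guarantees
an error of at most $2\xi T(T-1)\bar\ell\Db$. We determine the smallest valid
penalty. First, we give an exact formula for the worst-case error under any
downward-closed constraint on the divergences along a response. The formula is
also the exact threshold for monotonic improvement, and the bound extends to
policies that violate the constraint. Second, we solve the formula explicitly
for a cumulative budget with a token cap. For CPPO with weights bounded away
from zero, the resulting penalty is
$O(\xi\min\{T^2\Db^2+T\Db\bar\ell,\;T\Db\})$. For the linear weight schedule it
is optimal up to a factor $1+O(T^{-1/2})$, uniformly in both thresholds.
Finally, every region with largest total divergence $B$ and largest token
divergence $\ell$ has optimal penalty between $2\xi(B-\ell)(1-e^{-B})$ and
$2\xi(B+\ell)(1-e^{-B})$. When $B\gg\ell$, the worst case is therefore
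determined by the total budget, whatever its allocation across positions.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In reinforcement learning with verifiable rewards (RLVR), responses sampled
from a rollout policy $\mu$ are used to train a different policy $\pi$. PPO and
GRPO do this through a surrogate that corrects one token at a time
\citep{ppo,grpo}. The surrogate matches the true gain only to first order.
Trust-region theory supplies a penalty for the remainder, and an update is
certified when its surrogate gain exceeds that penalty \citep{kl02,trpo}.

For autoregressive generation, DPPO \citep{dppo} and TRM \citep{trm} bound the
remainder by maxima and means of policy divergences. CPPO \citep{cppo} adds a
constraint of a different kind: along each response, the weighted divergence
accumulated by every prefix must stay within a budget. Its main theorem
replaces one of the two token-level factors in the classical quadratic penalty
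by the prefix-average threshold.

This leaves open how much a prefix budget guarantees. The difficulty is that
the budget can be spent \emph{adaptively}. The divergence at a position depends
on the tokens already sampled, so different responses can save and spend their
budgets at different times. Mean divergences lose this information, and a
single fixed allocation does not in general give the worst case.

We resolve the question with a recursion that isolates the first token at which
the two policies disagree. After that token, the worst case needs only two
continuations, one for each policy. The search over all policy pairs and rewards
then becomes an optimization over one deterministic sequence. Our contributions
are as follows.
\begin{itemize}
\item We compute the optimal penalty of every trust region defined by the
token-level total variations along a response, including the CPPO region with
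arbitrary weights. The bound extends to all policy pairs through two overflow
terms whose coefficients are optimal (Theorem~\ref{thm:exact}).
\item We solve the adaptive budget problem explicitly
(Theorem~\ref{thm:budget}). This gives a CPPO bound that is asymptotically
sharp, including its constant (Theorem~\ref{thm:cppo}). It can be smaller by an
unbounded factor than any bound based on token caps and mean divergences
(Proposition~\ref{prop:mean}).
\item We show that position weights and intermediate prefix checks affect the
optimal penalty only through the total divergence they permit, up to the
contribution of one token (Corollary~\ref{cor:total}).
\end{itemize}

\section{Preliminaries}
\label{sec:prelim}

We use the setting of \citet{cppo}. A prompt $x$ is drawn from a countable set,
and a policy emits $y_1,\dots,y_T$ from a finite vocabulary, with state
$s_t=(x,y_{<t})$. The reward satisfies $|R(x,y)|\le\xi$, where $\xi>0$, and
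$J(\pi)=\E_\pi[R]$. The policies $\mu$ and $\pi$ have the same support at every
state. An \emph{instance} consists of a prompt distribution, a vocabulary, two
such policies and a reward. Related work is discussed in
Appendix~\ref{app:related}, and all proofs are in Appendix~\ref{app:proofs}.

\subsection{Token-level surrogate and its residual}

Write $\rho_t=\pi(y_t\mid s_t)/\mu(y_t\mid s_t)$. The surrogate $L'_\mu$ and
its residual $\Delta$ are defined by
\[
L'_\mu(\pi):=\E_\mu\Big[R(x,y)\sum_{t=1}^T(\rho_t-1)\Big],
\qquad
J(\pi)-J(\mu)=L'_\mu(\pi)-\Delta(\mu,\pi).
\]
Let $D_t:=\DTV(\mu(\cdot\mid s_t),\pi(\cdot\mid s_t))$ and $u_t:=\E_\mu[D_t]$.
We call the random vector $D=(D_1,\dots,D_T)$ the \emph{divergence profile}.

\subsection{Prefix constraints and existing bounds}

Let $T\ge2$. Fix weights $w_t>0$ and thresholds $c_t,\Db>0$, and put
$W_k=\sum_{j\le k}w_j$. Since $D_t\le1$, we may assume $c_t\le w_t$. The CPPO
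region is
\begin{equation}
\KC:=\Big\{d\in[0,1]^T:\ w_td_t\le c_t\ \ (t\le T),\quad
\sum_{j\le k}w_jd_j\le\Db W_k\ \ (k\le T-1)\Big\}.
\label{eq:region}
\end{equation}
The last token is capped but is not charged to the budget. Set $\ell_t=c_t/w_t$
and $\bar\ell=\max_t\ell_t$. Theorem~1 of \citet{cppo} states that if $D\in\KC$
almost surely and $(T-t)/w_t$ is non-increasing, then
\begin{equation}
J(\pi)-J(\mu)\ \ge\ L'_\mu(\pi)-2\xi T(T-1)\bar\ell\,\Db .
\label{eq:old}
\end{equation}
Their implementation uses the \emph{linear schedule}
\begin{equation}
c_t\equiv\delta,\qquad w_t=1-\frac{1-\wmin}{T-1}(t-1),
\qquad 0<\delta\le\wmin\le1 .
\label{eq:linear}
\end{equation}
For long responses, stronger bounds are known. \citet{dppo} prove
$|\Delta|\le4\xi\sum_tu_t$. The total-variation form of the adaptive bound of
\citet{trm}, stated for rewards in $[0,1]$, is
$|\Delta|\le4\sum_tu_t\min\{1,(T-t)\bar\ell\}$.

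\subsection{Limitations of mean-divergence bounds}

These two bounds depend only on the caps and the means $u_t$. The same is true
of the proof of~\eqref{eq:old}, which takes expectations of the prefix
constraints before using them. All such arguments face the following barrier.

\begin{proposition}[Barrier for mean-divergence bounds]
\label{prop:mean}
Let $0<\Db\le\delta\le1$. Over instances with $D_t\le\delta$ almost surely and
$u_t\le\Db$ for all $t$,
\[
\sup\Delta\ \ge\ 2\xi T\Db\big(1-(1-\delta)^{T-1}\big).
\]
\end{proposition}

The right side is linear in $\Db$. Going below it requires the fact that the
budget holds on each response separately.

\section{Exact Penalties for Prefix Trust Regions}
\label{sec:main}

Section~\ref{sec:functional} defines the quantity that governs the residual,
and Section~\ref{sec:exact} shows that it is the optimal penalty.
Sections~\ref{sec:budget} and~\ref{sec:cppo} evaluate it for cumulative budgets
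and for CPPO. Section~\ref{sec:position} examines the role of token position.

\subsection{Error after the first disagreement}
\label{sec:functional}

A \emph{trust region} is a nonempty compact set $K\subseteq[0,1]^T$ that is
downward closed: if $d\in K$ and $0\le d'\le d$ coordinatewise, then $d'\in K$.
The set $\KC$ is an example. An instance is \emph{$K$-feasible} if $D\in K$
$\mu$-almost surely. A vector $h\in[0,1]^t$ is a \emph{feasible prefix} if
$h=d_{\le t}$ for some $d\in K$. For such $h$, define
\[
A(h):=\max_{d\in K,\ d_{\le t}=h}\ \sum_{j>t}d_j,
\qquad
G(h):=\max_{d\in K,\ d_{\le t}=h}\Big(1-\prod_{j>t}(1-d_j)\Big).
\]
With $\Pi_t:=\prod_{j\le t}(1-d_j)$ and $\Pi_0=1$, put
\begin{equation}
\gamma(d):=\sum_{t=1}^T\Pi_{t-1}\,d_t\,\big[A(d_{\le t})+G(d_{\le t})\big],
\qquad
\Gamma(K):=\sup_{d\in K}\gamma(d).
\label{eq:Gamma}
\end{equation}
The factor $\Pi_{t-1}d_t$ is the probability that maximally coupled policies
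with profile $d$ first disagree at position $t$. On the branch that $\mu$ takes
there, the error is the remaining surrogate, which $A$ controls. On the branch
that $\pi$ takes, the error is the remaining difference in true value, which
$G$ controls. The two branches may spend what is left of the budget differently.

\subsection{Optimal improvement bound}
\label{sec:exact}

A gradient mask does not force the trained policy to satisfy its constraints,
so we state the bound for arbitrary policies. Clip the profile from left to
right: let $\tilde D_t$ be the largest number in $[0,D_t]$ for which
$(\tilde D_1,\dots,\tilde D_t)$ is a feasible prefix. The \emph{overflow} is
\[
O:=\sum_{t=1}^T(D_t-\tilde D_t).
\]
It vanishes on every response with $D\in K$.

\begin{theorem}[Optimal policy-improvement bound]
\label{thm:exact}
Let $K$ be a trust region.
\begin{enumerate}
\item[(a)] Every instance satisfies
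\begin{equation}
|\Delta(\mu,\pi)|\ \le\ 2\xi\big(\Gamma(K)+\E_\mu[O]+\E_\pi[O]\big).
\label{eq:main}
\end{equation}
In particular, every $K$-feasible instance satisfies
\[
J(\pi)-J(\mu)\ \ge\ L'_\mu(\pi)-2\xi\,\Gamma(K).
\]
\item[(b)] The supremum of $\Delta$ over $K$-feasible instances equals
$2\xi\Gamma(K)$. It is approached with one prompt, three tokens and rewards
$\pm\xi$.
\item[(c)] If $\Gamma(K)>0$ and $\lambda<2\xi\Gamma(K)$, then some $K$-feasible
instance has $L'_\mu(\pi)>\lambda$ and $J(\pi)<J(\mu)$.
\item[(d)] In a bound of the form~\eqref{eq:main} valid for all $K$, neither
overflow coefficient can be reduced, even if the other is increased.
\end{enumerate}
\end{theorem}

The proof, in Appendices~\ref{app:upper} and~\ref{app:lower}, pairs a backward
induction with an instance that makes each step of the induction tight.

\medskip\noindent\textbf{Comparison with earlier penalties.}
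By part (b), $2\xi\Gamma(\KC)$ is at most every penalty that is valid under the
CPPO constraints, including the one in~\eqref{eq:old}. It requires no
monotonicity of the weights. By part (c), it is also the exact level that the
surrogate must exceed to guarantee improvement.

\subsection{Closed form for a cumulative budget}
\label{sec:budget}

For $b\ge0$, $\ell\in(0,1]$ and $\eta\in[0,1]$, let
\[
K_m(b,\ell,\eta):=\Big\{d\in[0,\ell]^m\times[0,\eta]:\ \sum_{t\le m}d_t\le b\Big\}.
\]
Here $m$ tokens share a budget $b$, and one final token has its own cap $\eta$,
as in~\eqref{eq:region}. Taking $\eta=0$ describes a budget on the whole
response. Define $p_0:=1-\eta$, $z_0:=3\eta-2$ and
\begin{equation}
p_{k+1}:=(1-\ell)p_k,\qquad
z_{k+1}:=\min\{z_ke^{-\ell},\,z_k(1-\ell)\}+\ell p_k .
\label{eq:z}
\end{equation}
For $b=k\ell+v$, with $k$ an integer and $0\le v<\ell$, set
\begin{equation}
F_{\ell,\eta}(b):=b+\eta-p_k(2-v)-\min\{z_ke^{-v},\,z_k(1-v)\}.
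\label{eq:F}
\end{equation}

\begin{theorem}[Exact horizon-free penalty]
\label{thm:budget}
Write $F=F_{\ell,\eta}$ and $K_m=K_m(b,\ell,\eta)$.
\begin{enumerate}
\item[(a)] For every $m$ we have $\Gamma(K_m)\le F(b)$. For integers $N\ge1$
and $m\ge N+\lfloor b/\ell\rfloor$ we have $\Gamma(K_m)\ge(1-3/N)F(b)$. Hence
$\Gamma(K_m)\to F(b)$ as $m\to\infty$.
\item[(b)] The function $F$ is non-decreasing, and
$F(b)\le\min\{b(b+2\eta),\ 2b,\ b+\eta\}$.
\item[(c)] Every $K_m$-feasible instance has $L'_\mu(\pi)\le2\xi(b+\eta)$. For
each $\lambda\in[F(b),b+\eta]$ there are $K_m$-feasible instances, with
$m\to\infty$, along which
\[
L'_\mu(\pi)\to2\xi\lambda,\qquad J(\pi)-J(\mu)\to2\xi\big(\lambda-F(b)\big).
\]
\end{enumerate}
\end{theorem}

Part (c) says that the lower bound $L'_\mu(\pi)-2\xi F(b)$ is sharp throughout
the range in which it is positive. The proof is in Appendix~\ref{app:budget}.
It also identifies the worst allocation. Until the first disagreement, the
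policies take steps of the full size $\ell$ (apart from one partial step) while
the remaining budget exceeds a threshold. They spend the rest in arbitrarily
small steps.

\medskip\noindent\textbf{A budget without a token cap.}
For $\ell=1$ and $\eta=0$, the only constraint is $\sum_tD_t\le b$, and
\eqref{eq:F} becomes
\[
F_{1,0}(b)=
\begin{cases}
2(b-1+e^{-b}), & 0\le b\le1,\\
b-(1-2/e)(2-b), & 1\le b\le2,\\
b, & b\ge2.
\end{cases}
\]
Since $F_{1,0}(b)\le b^2$, a cumulative budget gives a second-order penalty
without any token-level threshold. The overflow for this region is
$(\sum_tD_t-b)^+$.

\subsection{Sharp prefix-constrained bound}
\label{sec:cppo}

Let $b$ be the largest divergence that CPPO permits before the last token:
\begin{equation}
b:=\max_{d\in\KC}\sum_{t<T}d_t\ \le\ \frac{\Db W_{T-1}}{\min_tw_t}.
\label{eq:b}
\end{equation}

\begin{theorem}[Sharp CPPO bound]
\label{thm:cppo}
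For arbitrary positive weights, every $\KC$-feasible instance satisfies
\begin{equation}
J(\pi)-J(\mu)\ \ge\ L'_\mu(\pi)-2\xi\,\Gamma(\KC)
\ \ge\ L'_\mu(\pi)-2\xi F_{\bar\ell,\ell_T}(b).
\label{eq:new}
\end{equation}
For the linear schedule~\eqref{eq:linear} and all $T$, $\delta$ and $\Db$,
\begin{equation}
\Big(1-\frac{8}{\wmin\sqrt T}\Big)F_{\bar\ell,\ell_T}(b)
\ \le\ \Gamma(\KC)\ \le\ F_{\bar\ell,\ell_T}(b).
\label{eq:sharp}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:cppo}.

\medskip\noindent\textbf{Gain over the CPPO theorem.}
Under~\eqref{eq:linear} we have $\bar\ell=\ell_T=\delta/\wmin$ and
$b\le(T-1)\Db/\wmin$. By Theorem~\ref{thm:budget}(b), the ratio of the explicit
penalty in~\eqref{eq:new} to the penalty in~\eqref{eq:old} is at most
\[
\min\Big\{\frac1{\wmin}\Big(\frac{\Db}{\delta}+\frac2T\Big),\ \frac{2}{T\delta}\Big\}.
\]
The first entry shows that the prefix budget controls both divergence factors
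of the quadratic bound, apart from the effect of the uncharged last token.

\medskip\noindent\textbf{Gain over mean-divergence bounds.}
Take $w_t\equiv1$, $\delta=T^{-1/2}$ and $\Db=T^{-3/2}$. The penalty
in~\eqref{eq:old} tends to $2\xi$. By Proposition~\ref{prop:mean}, any penalty
derived from the caps and the constraints on the means is at least
$(2-o(1))\xi T^{-1/2}$. This includes the DPPO and TRM bounds quoted in
Section~\ref{sec:prelim}. The penalty in~\eqref{eq:new} is at most $6\xi/T$.

\subsection{The role of token position}
\label{sec:position}

\begin{corollary}[Total divergence determines the penalty]
\label{cor:total}
Let $K\ne\{0\}$ be a trust region, and put $B=\max_{d\in K}\sum_td_t$ and
$\ell=\max_{d\in K}\max_td_t$. Then
\[
(B-\ell)(1-e^{-B})\ \le\ \Gamma(K)\ \le\ (B+\ell)(1-e^{-B}),
\qquad
0\le B-\Gamma(K)\le Be^{\ell-B}.
\]
\end{corollary}

\noindent\textbf{Prefix checks and terminal checks.}
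Let $w_t\equiv1$ and $c_t\equiv\delta\ge\Db$, and delete all prefix constraints
in~\eqref{eq:region} except the last. The upper bounds of \citet{cppo} for the
two regions differ by a factor $2-2/T$. Both regions, however, have
$B=(T-1)\Db+\delta$ and $\ell=\delta$. Their optimal penalties therefore differ
by a factor of at most
\[
1+\frac{2\delta}{(T-1)\Db}.
\]
The reason is that the residual arises from interactions between positions. An
early token has a long suffix to interact with, but a late token has an equally
long prefix. This is a statement about worst-case guarantees. It does not
contradict the empirical gains reported for position weighting.

\section{Numerical Comparison}
\label{sec:numbers}

Table~\ref{tab:numbers} evaluates the bounds at $T=8192$, $\delta=0.15$ and
$\wmin=0.8$, following the dense-model settings of \citet{cppo}. Here
$\bar\ell=0.1875$, and we use the upper estimate $\bar b=9215\,\Db$
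from~\eqref{eq:b}. The entries are values of formulas; we report no training
experiments.

\begin{table}[ht]
\centering
\caption{Penalties in units of $\xi$, rounded. The ceiling is an upper bound on
the surrogate itself, so a penalty above it certifies no update. The linear
bound is that of \citet{dppo} with the last position omitted, as in \citet{trm}.}
\label{tab:numbers}
\medskip
\begin{tabular}{lcccc}
\toprule
$\Db$ & Ceiling $2(\bar b+\bar\ell)$ & CPPO~\eqref{eq:old} & Linear $4\bar b$
& Theorem~\ref{thm:cppo}\\
\midrule
$10^{-5}$ & $0.559$ & $252$ & $0.369$ & $\mathbf{0.081}$\\
$10^{-4}$ & $2.22$ & $2516$ & $3.69$ & $\mathbf{1.50}$\\
$0.015$ & $276.8$ & $3.77\times10^5$ & $552.9$ & $\mathbf{276.8}$\\
\bottomrule
\end{tabular}
\end{table}

The last row uses the threshold with which CPPO was run on its post-trained
model. Our penalty there is more than $1300$ times smaller than~\eqref{eq:old},
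but it is still too large to be useful. This cannot be repaired under the same
hypotheses. Since $B>122$ and $L'_\mu(\pi)\le2\xi B$,
Theorem~\ref{thm:exact} and Corollary~\ref{cor:total} show that no penalty
depending only on these constraints certifies a gain above $10^{-50}\xi$.

\section{Conclusion}

We determined the worst-case surrogate error for every trust region on the
token-level total-variation profile. For cumulative budgets it has an explicit
horizon-free value, and that value is asymptotically exact for CPPO. The results
concern the population surrogate and exact total variation; Top-$K$
approximations and sampling error need separate treatment. The extremal
instances have very large likelihood ratios. Further information, such as
bounds on those ratios or on the structure of the reward, can give smaller
penalties, and some such information is needed at the budgets used in practice.

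\appendix

\section{Related work}
\label{app:related}

\noindent\textbf{Bounds for the token-level surrogate.}
Penalized improvement bounds go back to \citet{kl02} and \citet{trpo}, and the
use of coupling in this setting comes from those works. \citet{dppo} give
quadratic and linear bounds for language models. The linear one is also the
bound used by \citet{stale}. \citet{trm} give a family of bounds in token-level
and sequence-level divergences, and a guarantee for a masked surrogate that
allows constraint violations. Their KL bounds use information that a
total-variation region does not supply, so they are not comparable with ours.
The closest work is \citet{cppo}, from which we take the problem and the
region~\eqref{eq:region}. Our quantity $G$ is an adaptive version of their
suffix coupling bound. They also give a product-form refinement
of~\eqref{eq:old}, and they show that their summation step is tight given their
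intermediate estimate. Both statements concern mean divergences and fall under
Proposition~\ref{prop:mean}.

\medskip\noindent\textbf{Adaptive composition.}
The three-token pair in our lower bound is the standard extremal pair for total
variation. It is the $(0,\delta)$ case of the dominating mechanism of
\citet{kov}; see also \citet{ghazi}. Budgets enforced along each trajectory
appear as privacy filters \citep{rogers,whitehouse}, and \citet{dong} describe
an adaptive worst case by a recursion. Those results bound divergences between
two sequence laws. The surrogate also involves sequences that follow $\pi$ at
one position and $\mu$ elsewhere, and our extremal reward is placed on such
sequences.

\medskip\noindent\textbf{Other surrogates.}
\citet{nfpo} restore part of the suffix likelihood ratio, while \citet{ctpo} and
\citet{epic} use prefix ratios. These methods reduce the bias by changing the
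objective. We keep the objective of \citet{cppo} and compute its largest bias.

\section{Proofs and Technical Details}
\label{app:proofs}

Put $r=(R+\xi)/(2\xi)\in[0,1]$. Since $\E_\mu[\rho_t-1]=0$, replacing $R$ by $r$
divides each of $J(\pi)-J(\mu)$, $L'_\mu(\pi)$ and $\Delta$ by $2\xi$. We work
with $r$ throughout.

\subsection{Elementary properties of the penalty}

For a feasible prefix $h$ of length $t$, let $\Gamma_h$ be the
quantity~\eqref{eq:Gamma} for the region of continuations
$\{d_{>t}:d\in K,\ d_{\le t}=h\}$. Thus $\Gamma_\emptyset=\Gamma(K)$, and
$A(h)=G(h)=\Gamma_h=0$ when $t=T$. Suppose that $h'=(h,d)$ is feasible, where
$d$ is a scalar. Restricting to continuations that begin with $d$ gives
\begin{equation}
\begin{gathered}
A(h)\ge d+A(h'),\qquad G(h)\ge d+(1-d)G(h'),\\
\Gamma_h\ge d\,[A(h')+G(h')]+(1-d)\Gamma_{h'}.
\end{gathered}
\label{eq:dp}
\end{equation}
It is immediate from the definition that $\Gamma$ is monotone under inclusion
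of regions, and that it is unchanged by inserting coordinates that are
identically zero.

\begin{lemma}[Fixed profiles and scaling]
\label{lem:basic}
Let $K$ be a trust region.
\begin{enumerate}
\item[(i)] For every $d\in K$,
$\ \Gamma(K)\ge\sum_td_t\big(1-\prod_{j\ne t}(1-d_j)\big)$.
\item[(ii)] For every feasible prefix $h$, $\ A(h)+G(h)-\Gamma_h\le2$.
\item[(iii)] For $\theta\in(0,1]$, $\ \Gamma(\theta K)\ge\theta^2\Gamma(K)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\sum_{t<j}\Pi_{t-1}d_t=1-\Pi_{j-1}$, exchanging sums gives
\begin{equation}
\sum_t\Pi_{t-1}d_t\Big(1+\sum_{j>t}d_j\Big)=\sum_jd_j .
\label{eq:count}
\end{equation}
For (i), substitute $A(d_{\le t})\ge\sum_{j>t}d_j$ and
$G(d_{\le t})\ge1-\prod_{j>t}(1-d_j)$ into~\eqref{eq:Gamma} and
use~\eqref{eq:count}.

For (ii), note that $\sum_td_t\prod_{j\ne t}(1-d_j)\le\sum_td_t\Pi_{t-1}\le1$.
Applying (i) to a continuation of $h$ with maximal sum gives
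$\Gamma_h\ge A(h)-1$. Also $G(h)\le1$.

For (iii), replace each profile $d$ by $\theta d$. The products $\Pi_{t-1}$ do
not decrease, and $d_t$ and $A$ are multiplied by $\theta$. The identity
$1-\prod_j(1-d_j)=\sum_jd_j\prod_{i<j}(1-d_i)$ shows that the new value of $G$
is at least $\theta$ times the old one.
\end{proof}

\subsection{Upper bound (Theorem~\ref{thm:exact}(a))}
\label{app:upper}

Write $sa$ for the state $s$ followed by the token $a$. Let $V^\mu(s)$ and
$V^\pi(s)$ be the expected values of $r$ when the response is completed from $s$
by $\mu$ and by $\pi$. Set $\Lambda=0$ at complete responses and
\begin{equation}
\Lambda(s)=\sum_a\big(\pi(a\mid s)-\mu(a\mid s)\big)V^\mu(sa)
+\sum_a\mu(a\mid s)\Lambda(sa).
\label{eq:Lambda}
\end{equation}
Define $f=V^\pi-V^\mu$ and $\Err=\Lambda-f$. If $s$ contains $t$ generated
tokens, common support gives
$\Lambda(s)=\E_\mu[r\sum_{j>t}(\rho_j-1)\mid s]$. Hence
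\[
L'_\mu(\pi)=2\xi\,\E_x\Lambda(x),\qquad
J(\pi)-J(\mu)=2\xi\,\E_xf(x),\qquad
\Delta=2\xi\,\E_x\Err(x).
\]
At a state $s$ with divergence $D(s)$, let
\[
\omega_a=\min\{\mu(a\mid s),\pi(a\mid s)\},\qquad
\mu_a^+=\mu(a\mid s)-\omega_a,\qquad
\pi_a^+=\pi(a\mid s)-\omega_a .
\]
These nonnegative vectors have total masses $1-D(s)$, $D(s)$ and $D(s)$.

\begin{lemma}[First-disagreement recursion]
\label{lem:recursion}
At every nonterminal state,
\begin{align}
f(s)&=\sum_a\omega_af(sa)+\sum_a\pi_a^+V^\pi(sa)-\sum_a\mu_a^+V^\mu(sa),
\label{eq:f}\\
\Err(s)&=\sum_a\omega_a\Err(sa)+\sum_a\mu_a^+\Lambda(sa)-\sum_a\pi_a^+f(sa).
\label{eq:E}
\end{align}
\end{lemma}

\begin{proof}
Equation~\eqref{eq:f} is the difference of the one-step recursions for $V^\pi$
and $V^\mu$. Equation~\eqref{eq:Lambda} can be written as
\[
\Lambda(s)=\sum_a(\pi_a^+-\mu_a^+)V^\mu(sa)+\sum_a(\omega_a+\mu_a^+)\Lambda(sa).
\]
On subtracting~\eqref{eq:f}, the terms $\mu_a^+V^\mu(sa)$ cancel, and
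\eqref{eq:E} remains.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(a)]
The clipped profile is well defined because $K$ is compact and downward closed.
Let $s$ contain $t$ generated tokens, and let
$h=(\tilde D_1,\dots,\tilde D_t)$ be its clipped history. Put
$o^\mu(s)=\E_\mu[\sum_{j>t}(D_j-\tilde D_j)\mid s]$, and define $o^\pi(s)$ in
the same way. We prove by backward induction on $t$ that
\begin{equation}
|\Lambda(s)|\le A(h)+o^\mu(s),\quad
|f(s)|\le G(h)+o^\pi(s),\quad
|\Err(s)|\le\Gamma_h+o^\mu(s)+o^\pi(s).
\label{eq:induction}
\end{equation}
All terms vanish at $t=T$. For $t<T$, write $D=D_{t+1}$ and
$d=\tilde D_{t+1}\le D$. Both are determined by $s$, so all children $sa$ have
the same clipped history $h'=(h,d)$. Moreover,
\[
o^\mu(s)=D-d+\sum_a\mu(a\mid s)o^\mu(sa),\qquad
o^\pi(s)=D-d+\sum_a\pi(a\mid s)o^\pi(sa).
\]

\emph{Step 1: the surrogate.} Since $V^\mu\in[0,1]$, the first sum
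in~\eqref{eq:Lambda} lies in $[-D,D]$. By the induction hypothesis
and~\eqref{eq:dp},
\[
|\Lambda(s)|\le D+A(h')+\sum_a\mu(a\mid s)o^\mu(sa)
=d+A(h')+o^\mu(s)\le A(h)+o^\mu(s).
\]

\emph{Step 2: the value difference.} Each of the last two sums in~\eqref{eq:f}
lies in $[0,D]$. Using $\omega_a\le\pi(a\mid s)$ and $1-D\le1-d$,
\begin{align*}
|f(s)|&\le D+(1-D)G(h')+\sum_a\omega_ao^\pi(sa)\\
&\le d+(1-d)G(h')+o^\pi(s)\le G(h)+o^\pi(s).
\end{align*}

\emph{Step 3: the residual.} Insert the three induction hypotheses
into~\eqref{eq:E}. The coefficient of $o^\mu(sa)$ is
$\omega_a+\mu_a^+=\mu(a\mid s)$, and that of $o^\pi(sa)$ is
$\omega_a+\pi_a^+=\pi(a\mid s)$. Therefore
\begin{align*}
|\Err(s)|
&\le(1-D)\Gamma_{h'}+D[A(h')+G(h')]+o^\mu(s)+o^\pi(s)-2(D-d)\\
&=(1-d)\Gamma_{h'}+d[A(h')+G(h')]+o^\mu(s)+o^\pi(s)\\
&\qquad+(D-d)\big[A(h')+G(h')-\Gamma_{h'}-2\big].
\end{align*}
The last term is nonpositive by Lemma~\ref{lem:basic}(ii), and~\eqref{eq:dp}
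completes the induction.

Averaging~\eqref{eq:induction} over prompts at $t=0$ proves~\eqref{eq:main}. For
a $K$-feasible instance, $O=0$ almost surely under $\mu$, and by common support
also under $\pi$. In that case the first inequality of~\eqref{eq:induction}
also gives
\begin{equation}
|L'_\mu(\pi)|\le2\xi\max_{d\in K}\sum_td_t .
\label{eq:ceiling}
\end{equation}
\end{proof}

\subsection{Extremal instances (Theorem~\ref{thm:exact}(b)--(d))}
\label{app:lower}

Use one prompt and the vocabulary $\{0,-,+\}$. To give a state the divergence
$q\in[0,1]$, set
\begin{equation}
\mu(\cdot\mid s)=(1-q,\ q,\ 0),\qquad \pi(\cdot\mid s)=(1-q,\ 0,\ q).
\label{eq:pair}
\end{equation}
This pair lacks common support, but $V^\mu,V^\pi,\Lambda,f$ and $\Err$ are still
defined by their recursions, and Lemma~\ref{lem:recursion} still holds. To
obtain an instance, we \emph{smooth} both policies by mixing them with the
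uniform distribution, with weight $\varepsilon>0$. This gives full support and
multiplies every divergence by $1-\varepsilon$, so profiles in $K$ stay in $K$.
The five quantities above are polynomials in the policy entries. They therefore
converge to their unsmoothed values as $\varepsilon\to0$.

For $\alpha,\beta\in[0,1]$, define
\[
r_{\alpha,\beta}(y)=
\begin{cases}
1,&\text{if $y$ contains both $+$ and $-$},\\
\alpha,&\text{if $y$ contains exactly one $+$ and no $-$},\\
\beta,&\text{if $y$ contains at least one $-$ and no $+$},\\
0,&\text{otherwise}.
\end{cases}
\]

\begin{lemma}[Three-token construction]
\label{lem:extremal}
Let $d\in K$ and $\kappa(d):=\sum_t\Pi_{t-1}d_t\big(1-G(d_{\le t})\big)$. There
is a pair of the form~\eqref{eq:pair} whose profile lies in $K$ on every
response and for which the reward $r_{\alpha,\beta}$ gives, at the root,
\[
\Err=\sum_t\Pi_{t-1}d_t\big[(1-\beta)A(d_{\le t})+G(d_{\le t})\big],
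\qquad
f=\alpha\kappa(d)-\beta(1-\Pi_T).
\]
\end{lemma}

\begin{proof}
Follow the profile $d$ as long as all previous tokens are $0$. Suppose the first
nonzero token occurs at position $t$. If it is $-$, follow from then on a fixed
continuation attaining $A(d_{\le t})$. If it is $+$, follow a fixed continuation
attaining $G(d_{\le t})$. Every resulting profile belongs to $K$.

Starting from the state $0^{t-1}-$, the policy $\mu$ never emits $+$. At each
nonterminal state $s$ that it visits, $V^\mu(s+)=1$ and $V^\mu(s-)=\beta$.
Unrolling~\eqref{eq:Lambda} gives
$\Lambda(0^{t-1}-)=(1-\beta)A(d_{\le t})$.

Starting from the state $0^{t-1}+$, each policy emits only zeros with
probability $1-G(d_{\le t})$, and then earns $\alpha$. Otherwise $\mu$ earns $1$
and $\pi$ earns $0$. Hence $f(0^{t-1}+)=-G(d_{\le t})$.

Unrolling~\eqref{eq:E} along the all-zero response gives the formula for $\Err$.
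From the root, $\pi$ emits exactly one $+$ with probability $\kappa(d)$, and
$\mu$ emits at least one $-$ with probability $1-\Pi_T$. Neither emits both
signs. This gives the formula for $f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(b)--(d)]
For (b), take $\alpha=\beta=0$, so that the reward is binary and
$\Err=\gamma(d)$. Smooth the pair, let $\varepsilon\to0$, and take the supremum
over $d$. Part (a) is the matching upper bound.

For (c), choose $d$ with $2\xi\gamma(d)>\max\{\lambda,0\}$. Then $d\ne0$, so
$\Pi_T<1$. With $\alpha=0$ and $\beta>0$ we have $f<0$ and
$\Lambda=\Err+f\ge(1-\beta)\gamma(d)-\beta$. For small $\beta$ this exceeds
$\lambda/(2\xi)$. Both strict inequalities persist under sufficiently slight
smoothing.

For (d), take $T=2$ and $K=[0,1]\times\{0\}$, so that $\Gamma(K)=0$ and $O=D_2$.
Use~\eqref{eq:pair} with $D_1=1$ and reward $r_{0,0}$. If $D_2$ is the indicator
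of $y_1=-$, then $(\Err,\E_\mu O,\E_\pi O)=(1,1,0)$. If it is the indicator of
$y_1=+$, the triple is $(1,0,1)$. The smoothed instances approach these values.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mean}]
Lemma~\ref{lem:basic}(i) gives
$\Gamma([0,\delta]^T)\ge T\delta(1-(1-\delta)^{T-1})$. Use two prompts. The first
has probability $\Db/\delta$ and carries a nearly extremal instance for
$[0,\delta]^T$. On the second, let $\pi=\mu$. Then $u_t\le\Db$, and the residual
is $\Db/\delta$ times the residual on the first prompt.
\end{proof}

\subsection{Solution of the budget problem (Theorem~\ref{thm:budget})}
\label{app:budget}

For $\tau=k\ell+v$ with $0\le v\le\ell$, define
\[
\phi(\tau)=p_k(1-v),\qquad
H(\tau)=p_k(2-v)+\min\{z_ke^{-v},z_k(1-v)\},\qquad
\psi=\phi-H .
\]
By~\eqref{eq:z}, the definitions on adjacent intervals agree at their common
endpoint. The three functions are thus continuous and piecewise smooth on
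$[0,\infty)$. We have $F(\tau)=\tau+\eta-H(\tau)$ and $H(0)=\eta$. Define the
one-step slack
\[
\sigma(\tau,d):=H(\tau)+d\,\psi(\tau)-H(\tau+d).
\]
Direct substitution gives
\begin{equation}
F(\tau+d)=(1-d)F(\tau)+d\big[\tau+\eta+1-\phi(\tau)\big]+\sigma(\tau,d).
\label{eq:bellman}
\end{equation}
By~\eqref{eq:z}, $z_k\ge-2$ for all $k$, and $z_k\ge0$ implies $z_{k+1}\ge0$. Let
$k^*$ be the first index with $z_k\ge0$ (infinite if there is none), and put
$\tau^*=k^*\ell$.

\begin{lemma}[Bellman inequality]
\label{lem:slack}
We have $0\le H\le1$ and $|\psi|\le1$, and $0\le F'\le2$ wherever the derivative
exists. For $\tau\ge0$ and $d\in[0,\ell]$:
\begin{enumerate}
\item[(i)] $\sigma(\tau,d)\ge0$;
\item[(ii)] $\sigma(\tau,d)=0$ if $\tau\ge\tau^*$ and $\tau$ is a multiple of
$\ell$;
\item[(iii)] $\sigma(\tau,d)\le\min\{d^2,\ d\,(\psi(\tau)-\psi(\tau+d))\}$ if
$\tau+d\le\tau^*$.
\end{enumerate}
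\end{lemma}

\begin{proof}
Since $e^{-v}\ge1-v$, the minimum in $H$ equals $z_ke^{-v}$ for $k<k^*$ and
$z_k(1-v)$ for $k\ge k^*$. On the interval $(k\ell,(k+1)\ell)$ we therefore have
\begin{align}
H'&=\psi, & \psi'&=z_ke^{-v}\in[-2,0) &&\text{if }k<k^*,\label{eq:low}\\
H'&=\psi(k\ell), & \psi'&=z_k\ge0 &&\text{if }k\ge k^*.\label{eq:high}
\end{align}
In these two cases, respectively,
\[
H(k\ell+v)=e^{-v}H(k\ell)+\int_0^ve^{-(v-q)}\phi(k\ell+q)\,dq,
\qquad
H(k\ell+v)=(1-v)H(k\ell)+v\phi(k\ell).
\]
Each is a convex combination of $H(k\ell)$ and values of $\phi\in[0,1]$. By
induction on $k$, $H\in[0,1]$. Hence $|\psi|\le1$, $|H'|\le1$ and
$F'=1-H'\in[0,2]$.

Now write $\sigma(\tau,d)=\int_\tau^{\tau+d}(\psi(\tau)-H'(q))\,dq$. Suppose
first that $\tau<\tau^*$. Then $\tau+d<\tau^*+\ell$ if $\tau^*$ is finite, so
$H'(q)=\psi(\min\{q,\tau^*\})$ almost everywhere on the range of integration.
By~\eqref{eq:low}, $\psi$ is non-increasing and $2$-Lipschitz up to $\tau^*$.
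This proves (i) in this case, and also (iii).

Suppose next that $\tau=k\ell+v$ with $k\ge k^*$ and $0\le v<\ell$.
By~\eqref{eq:high}, $\psi(\tau)=\psi(k\ell)+z_kv$. The derivative $H'$ equals
$\psi(k\ell)$ up to $(k+1)\ell$ and $\psi(k\ell)+z_k\ell$ on the next interval.
Thus
\[
\sigma(\tau,d)=z_k\big[vd-\ell\,(v+d-\ell)^+\big].
\]
The bracket equals $vd$ if $v+d\le\ell$ and $(\ell-v)(\ell-d)$ otherwise. It is
nonnegative, and it vanishes when $v=0$. This proves (i) and (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
For $d\in K_m$ and $0\le t\le m$, let $b_t=b-\sum_{j\le t}d_j$ be the remaining
budget. The term $t=m+1$ of $\gamma(d)$ is zero.

\emph{Step 1: the two continuations.} We claim that for $t\le m$,
\begin{equation}
A(d_{\le t})\le b_t+\eta,\qquad G(d_{\le t})\le1-\phi(b_t),
\label{eq:AG}
\end{equation}
with equality in both if $b_t\le(m-t)\ell$. The claim for $A$ is immediate. For
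$G$, consider numbers $q_j\in[0,\ell]$ with sum at most $b_t=k\ell+v$, where
$0\le v<\ell$. Appending further numbers cannot increase $\prod_j(1-q_j)$, so we
may assume that the sum equals $b_t$. If two entries lie in $(0,\ell)$, move mass
from the smaller to the larger until one reaches an endpoint. This does not
increase the product. Repeating the operation gives
$\prod_j(1-q_j)\ge(1-\ell)^k(1-v)$. The final token contributes a factor of at
least $1-\eta$. If $b_t\le(m-t)\ell$, the minimizing sequence fits in the
remaining positions, which gives equality.

\emph{Step 2: the upper bound.} Apply~\eqref{eq:bellman} to $(b_t,d_t)$, multiply
by $\Pi_{t-1}$, and sum over $t\le m$. The sum telescopes to
\begin{equation}
F(b)=\sum_{t\le m}\Pi_{t-1}d_t\big[b_t+\eta+1-\phi(b_t)\big]
+\sum_{t\le m}\Pi_{t-1}\sigma(b_t,d_t)+\Pi_mF(b_m).
\label{eq:telescope}
\end{equation}
The first sum is at least $\gamma(d)$ by~\eqref{eq:AG}. The other terms are
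nonnegative by Lemma~\ref{lem:slack} and $F(0)=0$. Hence $\Gamma(K_m)\le F(b)$.
Applying Lemma~\ref{lem:basic}(i) to the profile $(b/m,\dots,b/m,0)$ and letting
$m\to\infty$ now gives
\begin{equation}
F(b)\ge b(1-e^{-b})\ge\frac{b^2}{1+b}\ge\frac13\min\{b^2,2b\}.
\label{eq:Flower}
\end{equation}

\emph{Step 3: a nearly optimal profile.} Form a grid consisting of $b$, the
multiples of $\ell$ in $[0,b]$, and the multiples of $b/N$ in
$[0,\min\{b,\tau^*\}]$. List it as $b=b_0>b_1>\dots>b_n=0$. Then
$n\le N+\lfloor b/\ell\rfloor\le m$. Define the \emph{grid profile} by
\[
d_t=b_{t-1}-b_t\quad(t\le n),\qquad d_t=0\quad(n<t\le m),\qquad d_{m+1}=\eta .
\]
It belongs to $K_m$ and exhausts the budget, so $b_t\le(m-t)\ell$
and~\eqref{eq:AG} holds with equality.

Each grid interval above $\tau^*$ has a multiple of $\ell$ as its left endpoint,
so its slack is zero. Every other grid interval lies below $\tau^*$ and has
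length at most $b/N$. By the two estimates of Lemma~\ref{lem:slack}(iii), the
total slack is at most $b^2/N$ and also at most
$(b/N)\big(\psi(0)-\psi(\min\{b,\tau^*\})\big)\le2b/N$.
Equations~\eqref{eq:telescope} and~\eqref{eq:Flower} give
\[
F(b)-\gamma(d)\le\frac{\min\{b^2,2b\}}N\le\frac{3F(b)}N .
\]
This proves (a).

\emph{Step 4: simple estimates.} Monotonicity and the bounds $F(b)\le2b$ and
$F(b)\le b+\eta$ follow from Lemma~\ref{lem:slack}. Since $G\le A$ and
$2d_tb_t\le b_{t-1}^2-b_t^2$, every $d\in K_m$ satisfies
\[
\gamma(d)\le2\sum_{t\le m}d_t(b_t+\eta)\le b^2+2b\eta .
\]
Letting $m\to\infty$ in (a) completes the proof of (b).

\emph{Step 5: sharpness at each surrogate value.} The first claim in (c)
is~\eqref{eq:ceiling}. The grid profile has $A(d_{\le t})=\sum_{j>t}d_j$ for all
$t$, so~\eqref{eq:count} gives
\begin{equation}
\gamma(d)+\kappa(d)=b+\eta .
\label{eq:kappa}
\end{equation}
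Apply Lemma~\ref{lem:extremal} to this profile with $\beta=0$. Then
$f=\alpha\kappa(d)$ and $\Lambda=\gamma(d)+\alpha\kappa(d)$. As $N\to\infty$, we
have $\gamma(d)\to F(b)$ and $\kappa(d)\to b+\eta-F(b)$. Choose
$\alpha\in[0,1]$ with $\alpha(b+\eta-F(b))=\lambda-F(b)$, and let the smoothing
parameter tend to zero sufficiently fast. This proves (c).
\end{proof}

\subsection{Dependence on total divergence (Corollary~\ref{cor:total})}

\begin{proof}
Note that $0<\ell\le B$. Apply Lemma~\ref{lem:basic}(i) to a profile with sum
$B$. Since $\prod_{j\ne t}(1-d_j)\le e^{-(B-\ell)}$,
\[
\Gamma(K)\ge B\big(1-e^{-(B-\ell)}\big)\ge(B-\ell)(1-e^{-B}),
\]
where the second inequality uses concavity of $q\mapsto1-e^{-q}$. The first
inequality also gives $B-\Gamma(K)\le Be^{\ell-B}$.

Since $K\times\{0\}\subseteq K_T(B,\ell,0)$, Theorem~\ref{thm:budget} gives
$\Gamma(K)\le F_{\ell,0}(B)\le B$. Consider a grid profile for $(B,\ell,0)$. Each
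number $\Pi_{t-1}(1-G(d_{\le t}))$ is a product $\prod_j(1-q_j)$ with
$q_j\in[0,\ell]$ and $\sum_jq_j\le B$. As $1-q\ge(1-\ell)^{q/\ell}$ on
$[0,\ell]$, this product is at least $(1-\ell)^{B/\ell}$. Thus
$\kappa(d)\ge B(1-\ell)^{B/\ell}$. Letting $N\to\infty$ in~\eqref{eq:kappa}
yields
\[
F_{\ell,0}(B)\le B\big(1-(1-\ell)^{B/\ell}\big).
\]
By $(1-\ell)e^\ell\ge1-\ell^2$ and Bernoulli's inequality,
$(1-\ell)^{B/\ell}\ge e^{-B}(1-B\ell)$. Hence
\[
\Gamma(K)\le B(1-e^{-B})+\ell B^2e^{-B}\le(B+\ell)(1-e^{-B}),
\]
where the last step uses $e^B-1\ge B+B^2/2+B^3/6\ge B^2$.
\end{proof}

\subsection{Sharp CPPO bound (Theorem~\ref{thm:cppo})}
\label{app:cppo}

\begin{proof}
We have $\KC\subseteq K_{T-1}(b,\bar\ell,\ell_T)$. Theorems~\ref{thm:exact}(a)
and~\ref{thm:budget}(a) therefore give~\eqref{eq:new} and the upper bound
in~\eqref{eq:sharp}.

For the lower bound, put $\ell=\bar\ell=\ell_T=\delta/\wmin$ and
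$F=F_{\ell,\ell}(b)$. The claim is trivial for $T\le64$, so assume $T>64$.

\emph{Case 1: $b\ge\ell\sqrt T$.} Both $\KC$ and $K_m(b,\ell,\ell)$, for
$m\ge b/\ell$, have largest total $B=b+\ell$ and largest entry $\ell$.
Corollary~\ref{cor:total} gives $\Gamma(\KC)\ge b(1-e^{-B})$ and, on letting
$m\to\infty$, $F\le(b+2\ell)(1-e^{-B})$. Hence
\[
\Gamma(\KC)\ge\frac{b}{b+2\ell}\,F\ge\Big(1-\frac2{\sqrt T}\Big)F .
\]

\emph{Case 2: $b<\ell\sqrt T$.} We save the budget and spend it in a short
window at the end of the response. Set
\[
N=\lceil\sqrt T\,\rceil,\qquad m=N+\lfloor b/\ell\rfloor\le2\sqrt T+1,\qquad
\zeta=\frac m{T-1}\le\frac{5}{2\sqrt T}<1 .
\]
Let $K'$ be the region $K_m(b,\ell,\ell)$ placed on positions $T-m,\dots,T$, with
zeros before it. The largest weight on those positions is
$\hat w=\wmin+(1-\wmin)\zeta$. Put
\[
\theta=\frac{(1-\zeta)\wmin}{\hat w},\qquad\text{so that}\qquad
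1-\theta=\frac{\zeta}{\hat w}\le\frac{\zeta}{\wmin}.
\]
We check that $\theta K'\subseteq\KC$. Let $d\in K'$. The token constraints hold
because $w_t\theta d_t\le\theta\hat w\ell\le\delta$. The prefix sums vanish for
$k<T-m$. For $T-m\le k\le T-1$,
\[
\sum_{j\le k}w_j\theta d_j\le\theta\hat wb=(1-\zeta)\wmin b
\le(1-\zeta)\Db W_{T-1}\le\Db W_k .
\]
The middle inequality is~\eqref{eq:b}. The last holds because the weights are
non-increasing, which gives $W_k\ge\frac{k}{T-1}W_{T-1}\ge(1-\zeta)W_{T-1}$.

By Lemma~\ref{lem:basic}(iii) and Theorem~\ref{thm:budget}(a),
\[
\Gamma(\KC)\ge\theta^2\Big(1-\frac3N\Big)F
\ge\Big(1-\frac{2\zeta}{\wmin}-\frac3{\sqrt T}\Big)F
\ge\Big(1-\frac{8}{\wmin\sqrt T}\Big)F .\qedhere
\]
\end{proof}

\end{document}
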